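# Simplex basis updates within a subpolynomial factor of the sparsest LU factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factors of a simplex basis tend to grow as they are updated, and even a fresh factorization depends on heuristic pivot choices. Let $F(B)$ be the size of the sparsest symbolic LU factorization of an $m\times m$ matrix $B$, over all row and column permutations. We give a randomized algorithm that, with high probability, writes a nonsingular integer matrix $B$ as a permutation times $m^{o(1)}F(B)$ elementary matrices, using $m^{o(1)}F(B)^{3/2}$ operations. We then show that after this initial cost, a column replacement and the accompanying solves take $m^{o(1)}F(B)$ expected amortized operations, where $B$ is the current basis. Operations are counted in exact arithmetic at unit cost. No pivot order is supplied, and nothing is assumed about the sparsity pattern or about numerical cancellation.

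## 1 Introduction

Consider the linear program

$$\min\{c^Tx : Ax=b,\ x\ge 0\},$$

where $A$ is an integer matrix with $m\ge2$ linearly independent rows. The simplex method visits a sequence $B_0,B_1,\dots$ of nonsingular $m\times m$ submatrices of $A$, each obtained from its predecessor by replacing one column. Iteration $t$ solves a few linear systems with $B_t$ and $B_t^T$.

Solvers compute a sparse LU factorization, update it for a while [3, 13, 24], and then start afresh. Fukasawa and Poirrier [14] found that about half of the updates in their experiments need only permutations, and gave a sparse algorithm that recognizes this case. Schork and Gondzio [26] developed a related method. When a permutation suffices, nothing is lost by updating. This raises the general question: can *every* iteration cost about as much as a solve with the sparsest factors of the current basis?

Let $F(B)$ denote the size of these factors, counted symbolically and minimized over all row and column permutations (Definition 1). There are three obstacles. We do not know the best pivot order, and minimizing fill is NP-hard [25]. An order chosen from the sparsity pattern may meet zero pivots. Finally, both the best order and $F(B_t)$ change with $t$.

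We answer the question affirmatively, in the amortized sense and up to a factor $2^{O(\sqrt{\log m})}$. For integer bases $B_0,\dots,B_\tau$, our randomized method performs all updates and a constant number of exact solves per basis in

$$2^{O(\sqrt{\log m})}\Big(F(B_0)^{3/2}+\sum_{t=1}^{\tau}F(B_t)\Big)\tag{1}$$

expected operations. Arithmetic operations and comparisons have unit cost throughout. The sum in (1) is the cost of merely reading optimal factors at every iteration.

To our knowledge, no such guarantee was available for any update method, or even for factorizing a single general unsymmetric matrix. Our factorization is a product of elementary matrices, not a pair of triangular factors. In particular, we do not approximate the best pivot order or the number $F(B)$.

The paper is organized as follows. Section 2 proves a lower bound on the size of LU factors that holds for all pivot orders. Section 3 reviews earlier work and constructs a factorization whose size can be charged to that bound. Section 4 proves (1), and Section 5 discusses the computational model.

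## 2 Bounding the size of the factors

Logarithms are in base 2, and $\tilde O$ hides powers of $\log m$. The symbol $\Lambda$ stands for a factor $2^{O(\sqrt{\log m})}$, whose constant may change between occurrences. We write $\operatorname{nz}(K)$ for the number of nonzeros of $K$.

The digraph $D(K)$ of a square matrix $K$ has an arc $x\to y$ for each off-diagonal nonzero $K_{xy}$. For a vertex set $R$, let $\partial^+R$ and $\partial^-R$ be its sets of out-neighbors and in-neighbors outside $R$.

**Definition 1.** A position $(x,y)$ of $B$ is *filled* if $x=y$, or if $D(B)$ has a path from $x$ to $y$ whose interior vertices are all smaller than $\min(x,y)$. Let $F(B)$ be the minimum number of filled positions of $P^TBQ$, over all permutation matrices $P$ and $Q$.

The filled positions are those that a symbolic factorization allocates to $L$ and $U$ [25]. We do not require the pivots to be nonzero, which can only decrease $F(B)$. Clearly $\max(m,\operatorname{nz}(B))\le F(B)\le m^2$.

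**Definition 2.** A *transversal* of a square matrix $K$ is a set of nonzero entries, one in each row and column. Suppose that $K$ has one. For a set $R$ of rows, let $N_K(R)$ be the set of columns with a nonzero in $R$. The *surplus* of $R$ is $\sigma_K(R)=|N_K(R)|-|R|\ge0$. A set $W$ of rows is *well-linked* if

$$\sigma_K(R)\ge\min(|W\cap R|,\,|W\setminus R|)\quad\text{for all }R.$$

The *width* $w(K)\ge1$ is the largest size of a well-linked set.

Subsets of well-linked sets are well-linked. If the diagonal of $K$ is nonzero, then $\sigma_K(R)=|\partial^+R|$, and this is a form of well-linkedness in digraphs [23]. Its relation to matching theory, where the next notion originates, is discussed in [18].

**Definition 3.** Square submatrices $K_1,\dots,K_p$ of $B$ form a *conformal family* if no two share a row or a column, and some transversal of $B$ contains a transversal of each.

**Theorem 1.** *Every conformal family $K_1,\dots,K_p$ in an $m\times m$ matrix $B$ satisfies*

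$$\sum_{i=1}^p w(K_i)^2=\tilde O(F(B)).$$

For symmetric matrices and diagonal pivots, bounds of this kind underlie the analysis of Agrawal, Klein and Ravi [1]. There, each block contains its own share of the fill. Here, a pivot order may put a whole block above the diagonal, and its fill may appear elsewhere. Conformality is essential: the matrix $\left(\begin{smallmatrix}I&K\\0&I\end{smallmatrix}\right)$ creates no fill, whatever $K$ is.

The proof uses two lemmas. The first is a standard flow computation.

**Lemma 1.** *Let $X,Y$ be disjoint vertex sets of equal size in a digraph with at most $m$ vertices, and let $1\le c\le 2m$ be an integer. For some $f$, there are $f$ paths from distinct vertices of $X$ to distinct vertices of $Y$, using each vertex at most $2c$ times, and a set $R$ with*

$$c\,|\partial^+R|+|X\setminus R|+|Y\cap R|\le f.\tag{2}$$

*The set $R$ and the pairs of endpoints can be found in $\tilde O(e^{3/2})$ operations, where $e$ counts vertices and arcs.*

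*Proof.* Replace each vertex $v$ by an arc $v'\to v''$ of capacity $2c$, and each arc $u\to v$ by an arc $u''\to v'$ of capacity $m$. Add unit arcs from a source to $x'$ for $x\in X$, and from $y''$ to a sink for $y\in Y$. A maximum integral flow, of value $f$, gives the paths.

In a minimum cut, let $R$ consist of the vertices $v$ with $v''$ on the source side. No arc $u''\to v'$ is cut, since $f<m$. Each vertex of $\partial^+R$ therefore contributes $2c\ge c+1$ to the cut. Each other vertex of $X\setminus R$ contributes at least 1, as does each vertex of $Y\cap R$. This proves (2).

The flow is found in $\tilde O(e^{3/2})$ operations [16], and dynamic trees extract the endpoint pairs in $\tilde O(e)$ operations [27, 20]. □

The second lemma concerns a variant of the cut-matching game of Khandekar, Rao and Vazirani [20], which Louis [22] extended to digraphs. A set $W$ of $n=ps\le m$ *terminals* is partitioned into classes $W_1,\dots,W_p$ of even size $s$. In round $j$, we choose a partition $(X,Y)$ of $W$ that halves every class. An opponent answers with a permutation $\pi_j$ of $W$ that maps $X$ onto $Y$. It need not preserve the classes. Let $\Pi_j$ have ones in the positions $(x,\pi_j(x))$. Starting from $M=I$, round $j$ replaces $M$ by $\frac12(I+\Pi_j)M$.

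**Lemma 2.** *For some $T=O(\log^3m)$, a randomized strategy ensures $\|M\|_F^2\le8p$ after $T$ rounds, with probability at least $1-m^{-7}$. Each choice takes $\tilde O(n)$ operations.*

*Proof.* The matrix $M$ is always doubly stochastic. Let $a_x$ be its rows and let $\Phi=\|M\|_F^2\le n$. An answer $\pi$ decreases $\Phi$ by exactly $\frac14\sum_x\|a_x-a_{\pi(x)}\|^2$.

Draw a vector $g$ of independent random signs, and compute $u=Mg$ from the stored permutations. In each class $W_i$, put the half with the largest values of $u$ into $X$. Let $\mu_i$ be a median of $u$ on $W_i$, and define

$$\Delta=\sum_{x\in X}(u_x-u_{\pi(x)})^2,\qquad \gamma=\frac1s\sum_i\Big(\sum_{x\in W_i}u_x\Big)^2.$$

The increasing function $\psi(a)=a|a|$ satisfies

$$\tfrac12(a-b)^2\le|\psi(a)-\psi(b)|\le|a-b|\,(|a|+|b|).$$

Since every class is halved at a median,

$$\sum_{x\in X}\big(\psi(u_x)-\psi(u_{\pi(x)})\big)=\sum_i\sum_{x\in W_i}|\psi(u_x)-\psi(\mu_i)|\ge\frac12\sum_i\sum_{x\in W_i}(u_x-\mu_i)^2\ge\frac{\|u\|^2-\gamma}{2}.$$

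By Cauchy–Schwarz, the left side is at most $\sqrt{2\Delta}\,\|u\|\le2\Delta+\|u\|^2/4$. Hence $\Delta\ge\|u\|^2/8-\gamma/4$, whatever the answer.

We have $\mathbb E\|u\|^2=\Phi$. The vector $\sum_{x\in W_i}a_x$ has entries in $[0,1]$ that sum to $s$, so $\mathbb E\gamma\le p$. By Hoeffding's inequality there is $\lambda=O(\log m)$ such that, except with probability $1/(16n)$, all pairs satisfy $(u_x-u_y)^2\le\lambda\|a_x-a_y\|^2$. As $\Delta\le2n$ always, the expected decrease of $\Phi$ is at least

$$\frac1{4\lambda}\Big(\frac\Phi8-\frac p4-\frac18\Big)\ge\frac{\Phi-3p}{32\lambda}.$$

From any state, $\lceil32\lambda\ln m\rceil$ rounds thus give $\mathbb E\Phi\le4p$, so that $\Phi\le8p$ with probability at least $1/2$. Since $\Phi$ never increases, $\lceil7\log m\rceil$ such batches suffice. □

*Proof of Theorem 1.* Permute $B$ so that it has $F=F(B)$ filled positions, and let $D=D(B)$. Blocks of width 1 contribute at most $m\le F$. Group the others by the power of two $s$ with $s\le w(K_i)<2s$. It suffices to prove $ps^2=\tilde O(F)$ when every $K_i$ has a well-linked set $W_i$ of the same even size $s$. Regard these rows as vertices of $D$, and let $n=ps$. We proceed in four steps.

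(i) *We route the game in $D$.* For a set $R$ of rows, let $R_i$ be its rows in $K_i$. The set $N_B(R)$ contains the disjoint sets $N_{K_i}(R_i)$. It also contains the columns that the transversal of Definition 3 assigns to the remaining rows of $R$, and these lie outside all blocks. Since $N_B(R)\subseteq R\cup\partial^+R$,

$$|\partial^+R|\ge\sigma_B(R)\ge\sum_i\sigma_{K_i}(R_i)\ge\sum_i\min(|W_i\cap R|,|W_i\setminus R|).$$

If $(X,Y)$ halves every class, the last sum is at least $|X\cap R|-|Y\cap R|$. Lemma 1 with $c=1$ therefore gives $f=|X|$. The same holds from $Y$ to $X$, and we answer each round with the resulting permutation.

By Lemma 2, we can fix $\pi_1,\dots,\pi_T$ with $\|M\|_F^2\le8p$, together with paths $P_{j,x}$ in $D$ from $x$ to $\pi_j(x)$. Each vertex lies on at most $4T$ of these paths.

(ii) *We turn sparse factors into small undirected cuts.* Form a digraph $\Gamma$ whose *nodes* are the terminals and the pairs $(j,x)$, with arcs $x\to(j,x)\to\pi_j(x)$. It has $\nu\le2nT$ nodes, each with equal in-degree and out-degree. The *height* of a terminal $x$ is $x$, and the height of $(j,x)$ is the largest vertex of $P_{j,x}$. At most $5T$ nodes share a height.

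For a vertex $v$ of $D$, let $R_v^+$ and $R_v^-$ be the sets of vertices that $v$ reaches, and that reach $v$, within $\{1,\dots,v\}$. Let $d(v)=|\partial^+R_v^+|+|\partial^-R_v^-|$. If $y\in\partial^+R_v^+$, then $y>v$ and $(v,y)$ is filled. Likewise, $x\in\partial^-R_v^-$ implies that $x>v$ and $(x,v)$ is filled. Thus $\sum_vd(v)\le F$.

Let $Z_v^\pm$ be the set of nodes with height in $R_v^\pm$. An arc of $\Gamma$ leaving $Z_v^+$ corresponds to a portion of some $P_{j,x}$ that meets $\partial^+R_v^+$, and each path gives at most one such arc. So at most $4Td(v)$ arcs leave $Z_v^+$, and equally many enter it. The argument for $Z_v^-$ is symmetric. For each of the two sets, at most $8Td(v)$ arcs have exactly one end in it.

(iii) *We confine these sets.* We use the usual expander decomposition [19], ignoring directions. Put

$$\varphi=\frac1{16T\log\nu},\qquad k=\frac{120T^2F}{n},\qquad b=\frac{8Tk}{\varphi},\qquad b'=96T^2b.$$

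Start with all nodes in one cluster. While some cluster $C$ has a subset $Z$ joined to $C\setminus Z$ by fewer than $\varphi\min(|Z|,|C\setminus Z|)$ arcs, split it. A node is on the smaller side at most $\log\nu$ times. At the end, at most $\varphi\nu\log\nu\le n/8$ arcs therefore join different clusters.

Call a node *heavy* if its height $v$ has $d(v)>k$. There are at most $5TF/k=n/(24T)$ heavy nodes. Call a node *high* if its cluster has more than $b'$ nodes, at most $b$ of which have strictly greater height. Such a cluster contains at most $b+5T\le2b$ high nodes, so there are at most $2b\nu/b'\le n/(24T)$ in all.

All other nodes are *ordinary*. For an ordinary node $\xi$ of height $v$ in a cluster $C$, let $S^\pm(\xi)=Z_v^\pm\cap C$. For the remaining nodes, let $S^\pm(\xi)=\emptyset$. We claim that

$$|S^\pm(\xi)|\le b'.\tag{3}$$

This is clear unless $\xi$ is ordinary and $|C|>b'$. In that case, (ii) and the stopping rule give $\min(|Z_v^\pm\cap C|,|C\setminus Z_v^\pm|)\le b$. More than $b$ nodes of $C$ have height greater than $v$, and they lie outside $Z_v^\pm$. This proves (3).

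(iv) *We compare (3) with the mixing of the game.* Choose a uniform terminal $z_0$. Go twice through the list $\pi_T,\dots,\pi_1$, applying each permutation independently with probability $1/2$. This gives uniformly distributed terminals $z_0,\dots,z_{2T}$ and a walk in $\Gamma$. Each half of the walk has transition matrix $M$.

A given node is visited with probability at most $3T/n$, and a given arc is used with probability at most $1/n$. With probability at least $1-\frac14-\frac18>\frac12$, the walk therefore stays in one cluster and visits only ordinary nodes. In that event, let $\xi$ be a visited node of greatest height $v$. The corresponding walk in $D$ has largest vertex $v$, so

$$z_0\in S^-(\xi)\quad\text{and}\quad z_{2T}\in S^+(\xi).\tag{4}$$

There are at most $5T$ places at which the walk can visit a node: the $2T+1$ terminals and the $2T$ steps. Fix a place in the first half. The node visited there, if any, is a fixed function $\xi(z_t)$ of some $z_t$ with $t\le T$. The transition matrix $M'$ from $z_t$ to $z_{2T}$ is a doubly stochastic matrix times $M$, so $\|M'\|_F^2\le8p$. By (3) and Cauchy–Schwarz, (4) holds at this place with probability at most

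$$\frac1n\sum_{x\in W}\ \sum_{y\in W\cap S^+(\xi(x))}M'_{xy}\le\frac{\sqrt{nb'}\sqrt{8p}}{n}=\sqrt{8b'/s}.$$

For a place in the second half, the node is a function of some $z_t$ with $t\ge T$. The same bound follows from $S^-$ and the transition from $z_0$ to $z_t$.

Hence $\frac12\le5T\sqrt{8b'/s}$, that is, $s\le800T^2b'=\tilde O(F/n)$. We conclude that $ps^2=ns=\tilde O(F)$. □

## 3 Factorizing with nested nuclei

**Definition 4.** An *elementary* matrix is a nonsingular matrix that differs from the identity in at most one entry. A *product form* of length $\ell$ is a factorization $B=PE_1\cdots E_\ell$, where $P$ is a permutation matrix and each $E_i$ is elementary.

Conjugation by a permutation preserves elementary matrices, so permutations occurring inside a product can be moved to its front. A product form of $B$ thus gives product forms of $B^{-1}$ and $B^T$ of the same length, and solves in $O(m+\ell)$ operations. Dense Gaussian elimination gives a product form of length at most $k^2$ for any nonsingular matrix of order $k$.

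**Theorem 2.** *A randomized algorithm, given a nonsingular integer $m\times m$ matrix $B$, returns a product form of $B$. With probability at least $1-m^{-4}$, its length is at most $\Lambda F(B)$ and the algorithm uses at most $\Lambda F(B)^{3/2}$ operations.*

### 3.1 Background and previous work

Nested dissection [15] recursively removes separators from the graph of a matrix. For symmetric matrices and diagonal pivots, Agrawal, Klein and Ravi [1] used it to approximate the smallest factor size. Their ratio is $O(\sqrt d\log^4m)$ for maximum degree $d$, and $O(\operatorname{nz}(B)^{1/4}\log^{3.5}m)$ in general; see also [8]. Alon and Yuster [2] and Fomin et al. [12] handle arbitrary entries when the undirected graph has small separators or small treewidth. Neither condition need hold even for a triangular matrix. Dynamic matrix inversion also accelerates simplex iterations [6], but its bounds depend on the dimensions and not on the fill.

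Bordered block triangular forms, and solves that use their off-diagonal blocks implicitly, are classical [10]. Nested versions arise in the theory of unsymmetric elimination trees [11]. Gondzio [17] gives a heuristic for representing a basis by an easily invertible matrix and a small dense Schur complement. We use the same ingredients. Our contribution is to choose them so that the result is exact and competes with every pivot order.

We also need the Schur complement update of Bisschop and Meeraus [5].

**Lemma 3.** *Suppose that $B$ has a product form of length $\ell$ and undergoes at most $k$ column replacements, each preserving nonsingularity. Each replacement, and each solve with the current matrix or its transpose, takes $O(\ell+k^2+\operatorname{nz}(B)+e)$ operations. Here $e$ counts the nonzeros of the current matrix before and after the operation.*

*Proof.* Let $B'$ be the current matrix. Let $J$ consist of the unit columns of the positions replaced so far, and let $U=(B'-B)J$. The matrix $C=I+J^TB^{-1}U$ has determinant $\det B'/\det B\ne0$. We store $C^{-1}$ and solve using

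$$B'^{-1}=B^{-1}-B^{-1}UC^{-1}J^TB^{-1}.$$

Appending a position to $J$, with a zero column in $U$, adds a unit column and a row to $C$. That row takes one solve with $B^T$ and one product with $U$. The replacement itself then changes one column of $C$, which takes one solve with $B$. Each change is applied to $C^{-1}$ in $O(k^2)$ operations. □

### 3.2 Splitting a matrix

We first find a balanced set of rows whose surplus is not much larger than the width. Lemma 4 is the standard argument for producing well-linked sets, as in [23]. Lemma 5 is a balanced cut-matching procedure, which completes partial routings by fictitious pairs as in [9].

**Lemma 4.** *Let $K$ have a nonzero diagonal, and let $D'$ be an induced subgraph of $D(K)$ with $n'$ vertices. There is a set $S$ of at most $w(K)$ vertices such that every strong component of $D'-S$ has at most $n'/2$ vertices.*

*Proof.* Take a smallest set $S$ with the latter property. We show that it is well-linked. Otherwise, some $Z=\partial^+R$ is smaller than both $S\cap R$ and $S\setminus R$.

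By minimality, $D'-Z$ has a strong component $C$ with more than $n'/2$ vertices. It lies inside $R$ or outside $R$, so it misses one of $S\cap R$ and $S\setminus R$. Call that set $S'$. The set $(S\setminus S')\cup Z$ is smaller than $S$, so its deletion also leaves a strong component with more than $n'/2$ vertices. That component meets $C$ and avoids $Z$, so it lies in $C$. It therefore avoids all of $S$, a contradiction. □

**Lemma 5.** *There is $\alpha=O(\log^3m)$ with the following property. Given a matrix $K$ of order $2\le n\le m$ that has a transversal, we can find in $\tilde O(\operatorname{nz}(K)^{3/2})$ operations a set $R$ of rows with $\min(|R|,n-|R|)\ge n/\alpha$. With probability at least $1-m^{-6}$, it satisfies*

$$\sigma_K(R)\le\alpha\,w(K).\tag{5}$$

*Proof.* Take $\alpha$ to be a sufficiently large constant times $T$. We may assume $n>20$, since otherwise any nonempty proper set works. Put a transversal on the diagonal by one flow computation. Let $W$ contain all vertices, except one if $n$ is odd, and let $z=n/(500T)$.

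For $c=2^{\lceil\log n\rceil},\dots,2,1$, play the game with $p=1$. In each round, apply Lemma 1 to $(X,Y)$ and to $(Y,X)$. If either gives $f<|X|-z$, return its set $R$. By (2), both $|R|$ and $n-|R|$ exceed $z$, and $\sigma_K(R)\le n/(2c)$. Otherwise, complete the routed pairs to an answer using at most $2z$ fictitious pairs. If all games finish, return any $\lfloor n/2\rfloor$ rows.

With probability at least $1-m^{-6}$, every finished game has $\|M\|_F^2\le8$. We claim that such a game implies $n/c=O(Tw(K))$. This proves (5): a set returned in the first game has surplus zero, and otherwise we apply the claim to the last finished game.

Apply Lemma 4 for seven rounds, in each round to all strong components with more than $n/100$ vertices. We obtain a set $S$ with $|S|\le700w(K)$ whose deletion leaves no such component. If $|S|>n/50$, the claim holds. Otherwise, order the components topologically and collect them into at most 101 consecutive groups of size at most $n/50$. Add $S$ as a last group.

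At most $n^2/50$ ordered pairs lie within a group. By Cauchy–Schwarz, their entries in $M$ sum to at most $0.4n$. The other entries sum to at least $n/2$, so some $\pi_j$ moves at least $n/T$ terminals to another group. The changes in group index under a permutation sum to zero. Hence at least $n/(102T)$ terminals move to an earlier group.

At least $n/(102T)-2z\ge n/(200T)$ of these moves are routed, and each of their paths meets $S$. Thus $n/(200T)\le4c|S|$, which proves the claim. □

Let $R$ be a nonempty proper set of rows of $K$, with surplus $\sigma$. Call a nonzero $K_{xy}$ *crossing* if $x\notin R$ and $y\in N_K(R)$. Choose $\sigma$ crossing entries in distinct rows and columns, and move them to the end of the diagonal. We can then permute $K$ into the form

$$\left(\begin{array}{c|c|c}K_1&0&*\\\hline *&K_2&*\\\hline *&*&*\end{array}\right),\tag{6}$$

where $K_1$ is square with row set $R$, and $K_2$ is square and possibly empty. We call (6) a *split along $R$*. Its last $\sigma$ rows and columns form its *border*. Removing a row-singleton, as in the pseudo triangular form of [14], is the case $|R|=1$, $\sigma=0$.

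**Definition 5.** A *dissection* of $B$ is a rooted tree of submatrices, each having a transversal, with root $B$ and leaves of order 1. Every other node $K$ is split along a set $R$ that is balanced as in Lemma 5, and its children are the nonempty matrices among $K_1,K_2$. Writing $\sigma_K$ for the surplus used at $K$, the *weight* of the dissection is $\operatorname{nz}(B)+\sum_K\sigma_K^2$. The dissection is *good* if (5) holds at every split.

A dissection has at most $L=1+\alpha\ln m$ levels.

**Corollary 1.** *Every good dissection of $B$ has weight $\tilde O(F(B))$.*

*Proof.* The leaves and the chosen crossing entries form a transversal of $B$ that contains a transversal of every node. Each level is therefore a conformal family. Apply (5) and Theorem 1 to each level. □

If $K$ has a nonzero diagonal, we can always choose the crossing entries $K_{yy}$ with $y\in\partial^+R$. All nodes are then principal submatrices, and we call the dissection *diagonal*. Lemma 5 builds one in $\tilde O(\operatorname{nz}(K)^{3/2})$ operations. Its nodes may, however, be singular.

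### 3.3 Building the product form

**Lemma 6.** *Suppose we are given a dissection of weight $\rho$ of a matrix $K$ of order at most $m$.*

*(a) If all nodes are nonsingular, then a product form of $K$ of length at most $\Lambda\rho$ can be computed in $\Lambda\rho^{3/2}$ operations.*

*(b) If the dissection is diagonal and $\varepsilon>0$, the same holds for a nonsingular matrix $K+\varepsilon E$, where $E$ is a diagonal 0/1 matrix chosen by the algorithm.*

*Proof.* Let $h=\lceil\sqrt{\log m}\rceil$ and $r=2^h$. Declare the root *major*. If a major node $H$ has order $n\ge2$, its *parts* are its maximal descendants of order at most $\max(1,n/r)$. These are also major. The resulting tree of major nodes has height at most $h$.

On each level, at most $r$ nodes are split between $H$ and its parts. Collecting the borders of these at most $rL$ splits gives

$$H=\begin{pmatrix}H^{11}&H^{12}\\H^{21}&H^{22}\end{pmatrix},$$

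where $H^{11}$ is block triangular with the parts on its diagonal. Let $k_H$ be the order of $H^{22}$. Each split belongs to one major node, so Cauchy–Schwarz gives $\sum_Hk_H^2\le rL\rho$.

(a) We work upward from the leaves, which are themselves elementary. Repeated use of

$$\begin{pmatrix}K_1&0\\Z&K_2\end{pmatrix}=\begin{pmatrix}K_1&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\Z&I\end{pmatrix}\begin{pmatrix}I&0\\0&K_2\end{pmatrix}$$

gives a product form of $H^{11}$. It consists of the forms of the parts and one factor for each other nonzero of $H^{11}$. The *nucleus* $G=H^{22}-H^{21}(H^{11})^{-1}H^{12}$ is nonsingular. We compute it with $k_H$ solves and factorize it as a dense matrix. Then

$$H=\begin{pmatrix}H^{11}&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\H^{21}&I\end{pmatrix}\begin{pmatrix}(H^{11})^{-1}&0\\0&G\end{pmatrix}\begin{pmatrix}I&H^{12}\\0&I\end{pmatrix}\begin{pmatrix}H^{11}&0\\0&I\end{pmatrix}.$$

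If $e_H$ counts the nonzeros of $H$ outside its parts, the lengths satisfy

$$\ell(H)\le3\sum_{\text{parts }H'}\ell(H')+3e_H+k_H^2 .$$

The $e_H$ sum to $\operatorname{nz}(K)$. At each depth of the tree of major nodes, the lengths therefore sum to at most $3^h(3+rL)\rho\le\Lambda\rho$. The work at $H$ is

$$O\big((k_H+1)(\ell(H)+\operatorname{nz}(H))+k_H^3\big),$$

and $k_H\le\sqrt{rL\rho}$. The total is at most $\Lambda\rho^{3/2}$.

(b) Proceed in the same way, but factorize each nucleus with diagonal pivots. When a pivot is zero, replace it by $\varepsilon$, as in static pivoting [21]. This amounts to adding $\varepsilon$ to the corresponding diagonal entry of $H^{22}$, which affects neither the parts nor the earlier pivots. Each diagonal entry of $K$ belongs to at most one border, so it is changed at most once. □

### 3.4 Avoiding singular blocks

It remains to choose the crossing entries so that $K_1$ and $K_2$ are nonsingular. We use the products $H_{xy}(H^{-1})_{yx}$, known in control theory as the relative gain array [7].

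**Lemma 7.** *Let $H$ be a nonsingular real matrix whose rows in $R$ vanish outside a set $N$ of columns. Then*

$$\sum_{x\notin R,\ y\in N}H_{xy}(H^{-1})_{yx}=|N|-|R|.$$

*Proof.* The products sum to 1 along each row and each column. Their sum over the columns of $N$ is $|N|$, of which the rows of $R$ contribute exactly $|R|$. □

By Cramer's rule, deleting row $x$ and column $y$ multiplies $|\det H|$ by $|(H^{-1})_{yx}|$. So while $|N|>|R|$, some crossing entry can be removed without making the matrix singular, and this decreases $|N|-|R|$ by one.

Finding that entry appears to require the factorization that we are trying to build. We break this circle by making the choice on a nearby matrix.

**Lemma 8.** *Let $K$ be a nonsingular integer matrix of order at most $m$, given with a diagonal dissection of weight $\rho$. Let $R$ be a nonempty proper set of rows with surplus $\sigma$. In $\Lambda(\rho+\sigma^2)^{3/2}$ operations, we can find a split of $K$ along $R$ with $K_1$ and $K_2$ nonsingular.*

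*Proof.* Let $\beta=1+\max|K_{xy}|$ and $\varepsilon=(m\beta)^{-5m}$, computed by repeated squaring. Lemma 6(b) gives a product form of some $H=K+\varepsilon E$. The entries of $H$ are at most $\beta$ in absolute value and vanish wherever those of $K$ do. Corresponding minors of $H$ and $K$ differ by at most

$$m!\,m\,\beta^m\varepsilon\le(m\beta)^{-3m}.\tag{7}$$

Since $|\det K|\ge1$, we have $|\det H|\ge1/2$.

(i) *The choice.* Starting from $H$, repeat the following $\sigma$ times. Among the remaining positions with $x\notin R$ and $y\in N_K(R)$, choose one maximizing the product of Lemma 7 for the current submatrix, and delete its row and column.

At each step these products sum to at least 1, so the chosen one is at least $m^{-2}$. The chosen position is thus a crossing entry of $K$, and the absolute value of the determinant is multiplied by at least $(m^2\beta)^{-1}$. The final minor of $H$ has absolute value at least $\frac12(m\beta)^{-2m}$, which exceeds (7). The corresponding minor of $K$, namely $\pm\det K_1\det K_2$, is therefore nonzero.

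(ii) *The cost.* We need $(H^{-1})_{yx}$ only where $K_{xy}\ne0$. The theorem of Baur and Strassen [4] turns a straight-line program for a rational function into one for all its first partial derivatives. The cost grows by a constant factor, and no new divisors are introduced.

Run the construction of Lemma 6(b) on $H$, treating its entries on the support of $K$ as inputs. No pivot vanishes, and we obtain a straight-line program for the determinant with at most $\Lambda\rho^{3/2}$ operations. Its derivatives are the required cofactors.

Simulate the deletion of row $x$ and column $y$ by replacing column $y$ with the $x$th unit vector. The inverse of the remaining submatrix is then a submatrix of the new inverse. Each replacement changes the inverse by a rank-one matrix, whose two factors are obtained by two solves. By Lemma 3, all stored entries can be updated in $O(\Lambda\rho+\sigma^2)$ operations per deletion. There are $\sigma$ deletions. □

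**Algorithm 1.** Factorization of a basis.

**Input:** A nonsingular integer matrix $B$.

**Initialize:** Make $B$ the root of a tree.

**Step 1:** If every leaf has order 1, go to Step 3. Otherwise, choose a larger leaf $K$ and put a transversal on its diagonal. Use Lemma 5 to find a set $R$, and also to build an auxiliary diagonal dissection of $K$.

**Step 2:** Split $K$ along $R$ by Lemma 8 and attach its children. Discard the auxiliary dissection and go to Step 1.

**Step 3:** Apply Lemma 6(a) to the tree.

*Proof of Theorem 2.* Every node is a nonsingular submatrix of $B$, so Algorithm 1 always returns an exact product form of $B$. A dissection has fewer than $m$ splits, so Lemma 5 is called at most $m^2$ times. With probability at least $1-m^{-4}$, all calls satisfy (5). Assume that they do.

By Corollary 1 the tree has weight $\tilde O(F(B))$. This bounds the length of the product form and the cost of Step 3.

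Now fix a level of the tree, and let $\rho_K$ be the weight of the auxiliary dissection of a node $K$ on that level. Replacing the subtrees of these nodes by their auxiliary dissections gives another good dissection of $B$. By Corollary 1 again,

$$\sum_K(\rho_K+\sigma_K^2)=\tilde O(F(B)).$$

Steps 1 and 2 on this level thus cost at most $\Lambda\sum_K(\rho_K+\sigma_K^2)^{3/2}\le\Lambda F(B)^{3/2}$ operations. There are at most $L$ levels. □

## 4 Updating the factorization

**Theorem 3.** *Let $B_0,\dots,B_\tau$ be nonsingular integer $m\times m$ matrices, revealed one at a time, each obtained from its predecessor by replacing one column. A randomized algorithm processes the replacements and solves exactly a constant number of systems with each $B_t$ and $B_t^T$, using*

$$2^{O(\sqrt{\log m})}\Big(F(B_0)^{3/2}+\sum_{t=1}^{\tau}F(B_t)\Big)$$

*operations in expectation. The replacements and right-hand sides may depend on earlier solutions.*

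If all $F(B_t)$ were close to $k^2$, we could refactorize every $k$ iterations and use Lemma 3 in between. But $F(B_t)$ may vary quickly, and factorizing one exceptionally dense basis could cost more than the whole sum. We therefore keep several refactorization frequencies, and factorize a randomly chosen recent basis.

Fix $\Lambda_0=2^{O(\sqrt{\log m})}$ large enough for both bounds of Theorem 2, and set $B_t=B_0$ for $t<0$. The *scales* are the powers of two from 1 up to the first one that is at least $m$. An *epoch* of scale $k$ is an interval $\{ak,\dots,(a+1)k-1\}$ with $a\ge0$ an integer. Its *window* is $\{(a-1)k+1,\dots,ak\}$.

To *open* an epoch, choose $t'$ uniformly in its window. If $\operatorname{nz}(B_{t'})\le k^2$, run Algorithm 1 on $B_{t'}$ for at most $\Lambda_0k^3$ operations. The epoch *succeeds* if this gives a product form of length at most $\Lambda_0k^2$, and *fails* otherwise. At the largest scale we use dense Gaussian elimination, which always succeeds.

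**Algorithm 2.** Linear algebra of iteration $t$.

**Step 1:** Scan the epochs containing $t$ by increasing scale, opening those not yet opened. Stop at the first successful one.

**Step 2:** Apply to its factorization, by Lemma 3, all replacements up to time $t$ that it has not yet received.

**Step 3:** Solve the systems of iteration $t$ by Lemma 3.

*Proof of Theorem 3.* All solutions are exact. The sequence of bases therefore does not depend on our random choices, and we may regard it as fixed.

(i) *The cost of an opened epoch.* We record the replacements and the numbers $\operatorname{nz}(B_t)$. At scale $k$, a sampled basis with at most $k^2$ nonzeros is recovered in $O(k^2)$ operations, by undoing fewer than $2k$ changes to an array of column pointers. The epoch then receives fewer than $2k$ replacements and $O(k)$ solves.

By Lemma 3, its cost is $O(\Lambda_0k^3)$, plus $O(\operatorname{nz}(B_t))$ for each time $0\le t\le\tau$ in the epoch or its window. Each time is counted at most twice per scale. These additional terms and the scans total $O(\log m)\sum_{t=0}^\tau F(B_t)$. It remains to bound the expected sum of $k^3$ over the opened epochs.

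(ii) *The probability of opening.* Scale 1 contributes $\tau+1$. An epoch of scale $2k$ is opened only if one of its two halves starts by time $\tau$ and fails. Assign random bits to all epochs in advance, so that failure is defined whether or not an epoch is opened. It suffices to bound the sum of $k^3\Pr[\text{failure}]$ over the epochs of scale $k<m$ that start by time $\tau$.

Suppose that the window of such an epoch contains $q$ times $t'$ with $F(B_{t'})>k^2$. By Theorem 2,

$$k^3\Pr[\text{failure}]\le k^3\big(m^{-4}+q/k\big)\le1+qk^2.$$

For $a\ge1$, the windows of one scale are disjoint subsets of $\{1,\dots,\tau\}$, and $qk^2$ is at most the sum of $F(B_{t'})$ over the window. These epochs contribute $O(\log m)\sum_{t=1}^\tau F(B_t)$ in all.

For $a=0$, we have $qk^2=k^3$ if $k^2<F(B_0)$, and $q=0$ otherwise. These epochs contribute $O(F(B_0)^{3/2})$. Multiplying by $O(\Lambda_0)$ completes the proof. □

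## 5 Implementation issues

Theorems 2 and 3 count arithmetic operations. They do not bound bit complexity or rounding errors, and they do not cover pricing. Integrality is used only in Lemma 8, to choose $\varepsilon$. That number has $O(m\log(m\beta))$ digits. It serves only to select rows and columns, and does not appear in the final factorization.

If only the length of the product form matters, the perturbation is unnecessary. One can apply Lemma 7 directly to $K$, and compute inverses and nuclei by dense elimination. This gives length at most $\Lambda F(B)$ with high probability for every nonsingular *real* matrix, in polynomially many operations. For rational input this variant also has polynomial bit complexity, since the entries of the inverses, the nuclei and their factors are, up to sign, quotients of minors of $B$.

The powers of $\log m$ in the analysis are large, and we have not implemented the method. We make no claim that it outperforms current update methods at practical sizes.

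## 6 Conclusion

For integer bases and in exact arithmetic, the updates and solves of the simplex method can be performed at an expected amortized cost within a factor $m^{o(1)}$ of the size of the sparsest symbolic LU factors of the current basis. The factorization permutes the basis toward triangular form, and performs dense elimination only on a nested family of nuclei. Theorem 1 shows that every pivot order must pay for these nuclei, up to the same kind of factor.

We do not know whether the overhead can be made polylogarithmic, or whether a numerically stable method can achieve the same guarantee.
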